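\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title[A short proof for a Tikhonov proximal algorithm]
{A Short Proof of Strong Convergence and Fast Rates for a Proximal Point
Algorithm with Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a proper lower semicontinuous convex function on a real Hilbert
space, with at least one minimizer, and let $x_{k+1}=\prox_{\beta_kf}(dx_k)$,
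where $0<d<1$ and $\beta_k\to+\infty$. Under growth conditions on $(\beta_k)$,
Bagy, Chbani and Riahi obtained rates for the values, the subgradients, the
velocity and the distance to the viscosity curve, together with strong
convergence to the minimizer of least norm. We derive their whole theorem from
one subgradient inequality and two applications of the nonexpansiveness of the
proximal map. No energy function and no estimate on the viscosity curve is
needed. The proof also doubles the exponent in two of the rates, and gives
strong convergence for every positive sequence $\beta_k\to+\infty$.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\cH$ is a real Hilbert space with inner product
$\dotp{\cdot}{\cdot}$ and norm $\norm{\cdot}$, and
$f:\cH\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. We
assume that the problem
\begin{equation*}\tag{$\mathcal P$}
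\min\{f(x):\ x\in\cH\}
\end{equation*}
has a nonempty solution set $S$. We write $f^*$ for the optimal value and $x^*$
for the element of least norm of $S$.

Our purpose is to give a short proof of the main theorem of Bagy, Chbani and
Riahi \cite{BCR}, on an algorithm that approaches $x^*$ in norm while the
values and subgradients decay quickly. The proximal point method of Martinet
\cite{Martinet} and Rockafellar \cite{Rock} converges in general only weakly,
as G\"uler showed \cite{Guler}. A slowly vanishing Tikhonov term restores
strong convergence; see Attouch and Cominetti \cite{AttCom} for the steepest
descent flow and Lehdili and Moudafi \cite{LM} for the proximal method. In
\cite{BCR} this regularization is combined with a rescaling of time. This
leads to the system
\begin{equation}\label{ode}
\dot x(t)+\beta(t)\nabla f(x(t))+cx(t)=0,\qquad c>0,
\end{equation}
and, by implicit discretization, to the algorithm
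\begin{equation}\label{alg}
x_{k+1}=\prox_{\beta_kf}(dx_k),\qquad 0<d<1,\quad\beta_k>0 .
\end{equation}

For any sequence put $\dot u_k:=u_{k+1}-u_k$. The \emph{viscosity curve}
$(y_k)$ is defined by
\[
y_k:=\argmin_{\cH}\Big(f+\frac{1-d}{2\beta_k}\norm{\cdot}^2\Big).
\]
Under condition $(\mathbf H_{\beta_k})$, recalled in Section~\ref{sec:disc},
\cite[Theorem 5.3]{BCR} makes three assertions. First, $f(x_k)-f^*$ is
$\cO(1/\beta_k)$, while $\norm{\dot x_k}^2$ and $\norm{x_k-y_k}^2$ are
$\cO(\dot\beta_k/\beta_k+e^{-\rho k})$ for $0<\rho<1-d$. Second, $x_k\to x^*$
strongly if $\beta_{k+1}/\beta_k\to1$. Third, $\dist(0,\partial f(x_{k+1}))$
is $\cO(1/\beta_k)$, and so is $\norm{\nabla f(x_k)}$ if $f$ is differentiable.

The original proof is the only one that we know of. It is a Lyapunov analysis
of several pages, with an energy centered on the moving point $y_k$ and three
auxiliary parameters. It takes as input three facts about the viscosity curve:
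it is bounded, it converges strongly to $x^*$, and its increments are
$\cO(\dot\beta_k/\beta_k)$.

Our approach is to prove these three facts directly for the iterates. This
costs almost nothing more, because the viscosity curve is itself the case $d=0$
of \eqref{alg}, and for $d>0$ each of the usual estimates merely acquires a
term with the factor $d<1$. The theorem is therefore obtained with about the
work that a comparison of $x_k$ with $y_k$ spends on its preliminaries. The
conclusions are also stronger: the values are $o(1/\beta_k)$, the norms
$\norm{\dot x_k}$ and $\norm{x_k-y_k}$ themselves are
$\cO(\dot\beta_k/\beta_k)$, and strong convergence needs only
$\beta_k\to+\infty$.

The individual devices are classical. Algorithm \eqref{alg} is the case $u=0$,
$t_k\equiv1-d$ of the scheme $x_{k+1}=\prox_{\beta_kf}(t_ku+(1-t_k)x_k)$, which
is usually studied with $t_k\to0$; see Xu \cite{Xu06} and Boikanyo and
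Moro\c sanu \cite{BM}. The argument by weak cluster points in
Lemma~\ref{lem1} is the standard one for such Halpern-type methods
\cite{KT,Xu02}. Recursions on consecutive differences are also standard there;
see Cheval and Leu\c stean \cite{CL}, and Chen \cite{Chen}, who presents them
in terms of moving contractions. Lemma~\ref{lem2} obtains such a recursion from
the resolvent identity, and adds the error bound of Banach's contraction
principle. The closest work in method is that of Bo\c t and Nguyen
\cite[Section 2.1]{BN}, who treat Tikhonov regularized monotone flows by
estimating the distance to $x^*$ and the velocity separately. Our contribution
is to show that these devices suffice for the whole theorem of \cite{BCR}, and
sharpen it.

Besides weak sequential compactness of closed balls and weak lower
semicontinuity of $f$, we use the following textbook facts \cite{BaCo}. The map
$\prox_{\beta f}$ is nonexpansive and is characterized by
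\begin{equation}\label{prox}
p=\prox_{\beta f}(u)\iff u-p\in\beta\,\partial f(p),
\end{equation}
and $x^*$, being the projection of the origin onto $S$, satisfies
\begin{equation}\label{proj}
\dotp{x^*}{x^*-x}\le0\qquad\text{for all }x\in S .
\end{equation}

Section~\ref{sec:cont} deals briefly with the system \eqref{ode}.
Section~\ref{sec:disc} contains the complete proof of the main theorem and does
not depend on Section~\ref{sec:cont}. Section~\ref{sec:cases} treats two
choices of $(\beta_k)$, and Section~\ref{sec:ex} shows that the exponents
obtained cannot be raised.

\section{Convergence rates for the continuous system}\label{sec:cont}

In this section only, $f$ is differentiable and $\nabla f$ is Lipschitz
continuous on bounded sets. Let $y(t)$ be the minimizer of
$f+\frac{c}{2\beta(t)}\norm{\cdot}^2$. With $\delta:=\dot\beta/\beta$, we assume
\begin{equation*}\tag{$\mathbf H_\beta$}
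\left\{\begin{array}{ll}
(i)&\beta\text{ is }\mathcal C^2,\ \beta>0,\ \dot\beta>0
\text{ and }\beta(t)\to+\infty;\\[2pt]
(ii)&\text{for some }\mu,\eta>0\text{ and all large }t,\
\delta\le c-\mu\text{ and }\mu+\dot\delta/\delta\ge\eta .
\end{array}\right.
\end{equation*}
This follows from the hypotheses of \cite[Theorem 2.1]{BCR}, together with the
assumption $\beta(t)\to+\infty$ made in the introduction of that paper. Only
the last inequality needs comment. It is assumed there that
$\limsup\,(1+\delta)/(\mu+\dot\delta/\delta)<+\infty$. The denominator is
continuous and nonzero for large $t$. If it were negative, $e^{\mu t}\delta$
would decrease and $\beta$ would be bounded. So it is positive, and hence
bounded away from zero.

The next statement contains \cite[Theorem 2.1]{BCR}. Strong convergence and the
rate $o(1/\beta)$ appear in \cite[Theorem 2]{BCR2} under the further condition
$\delta\to0$. The proof follows \cite[Lemma 2.2 and Proposition 2.3]{BN}.

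\begin{theorem}\label{thm:cont}
Assume $(\mathbf H_\beta)$, and let $x:[t_0,+\infty[\,\to\cH$ solve
\eqref{ode}. Then $x(t)\to x^*$ strongly, and as $t\to+\infty$
\[
f(x)-f^*=o\Big(\frac1{\beta}\Big),\qquad
\norm{\nabla f(x)}=\cO\Big(\frac1{\beta}\Big),\qquad
c\norm{x-y}\le\norm{\dot x}=\cO\Big(\frac{\dot\beta}{\beta}\Big).
\]
\end{theorem}

\begin{proof}
We use Gronwall's lemma in this form: if $\dot h+\alpha h\le g$ almost
everywhere, with $\alpha>0$ and $g$ bounded, then
$\limsup h\le\alpha^{-1}\limsup g$. For $h:=\frac12\norm{x-x^*}^2$, the
inequality $\dotp{\nabla f(x)}{x-x^*}\ge0$ gives
\begin{equation}\label{c1}
\dot h+2ch\le c\dotp{x^*}{x^*-x}.
\end{equation}
The right side is at most $ch+\frac c2\norm{x^*}^2$, so $x$ is bounded.

The maps $\nabla f(x(\cdot))$ and $\dot x$ are locally Lipschitz.
Differentiating \eqref{ode}, we find almost everywhere
$\ddot x=\delta(\dot x+cx)-c\dot x-\beta\frac{d}{dt}\nabla f(x)$, and
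$\dotp{\frac{d}{dt}\nabla f(x)}{\dot x}\ge0$ by monotonicity. Thus
$w:=\dot x/\delta$ satisfies, for almost all large $t$,
\[
\frac12\frac{d}{dt}\norm w^2
\le-\Big(c-\delta+\frac{\dot\delta}{\delta}\Big)\norm w^2+c\dotp xw
\le-\frac\eta2\norm w^2+\frac{c^2}{2\eta}\norm x^2 .
\]
Hence $\norm{\dot x}=\cO(\delta)$. The operator $\beta\nabla f+cI$ is
$c$-strongly monotone and takes the values $-\dot x$ at $x$ and $0$ at $y$, so
$c\norm{x-y}\le\norm{\dot x}$.

Since $\delta$ is bounded, so is $\beta\nabla f(x)=-\dot x-cx$. By convexity,
\begin{equation}\label{c2}
f(x)-f^*\le\norm{\nabla f(x)}\,\norm{x-x^*}=\cO\big(\norm{x-x^*}/\beta\big).
\end{equation}
All weak cluster points of $x(t)$ therefore lie in $S$, and \eqref{proj} gives
$\limsup\dotp{x^*}{x^*-x}\le0$. Now \eqref{c1} yields $h\to0$, and \eqref{c2}
yields the rate of the values.
\end{proof}

\section{The proximal algorithm for nonsmooth convex functions}\label{sec:disc}

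We return to a proper lower semicontinuous convex $f$ with $S\neq\emptyset$.
Let $(x_k)$ be generated by \eqref{alg} from any $x_0\in\cH$. By \eqref{prox},
\begin{equation}\label{z}
z_k:=\frac{dx_k-x_{k+1}}{\beta_k}\in\partial f(x_{k+1}).
\end{equation}
The first lemma compares $x_{k+1}$ with $x^*$. The second compares it with
$x_k$ and $y_k$.

\begin{lemma}\label{lem1}
If $\beta_k\to+\infty$, then
\[
\norm{x_k-x^*}\to0,\qquad \beta_k\big(f(x_{k+1})-f^*\big)\to0,\qquad
\beta_kz_k\to-(1-d)x^* .
\]
\end{lemma}

\begin{proof}
Put $a_k:=\norm{x_k-x^*}$. Insert
$\beta_kz_k=d(x_k-x^*)-(x_{k+1}-x^*)-(1-d)x^*$ into the subgradient inequality
$f(x_{k+1})-f^*\le\dotp{z_k}{x_{k+1}-x^*}$. By Cauchy--Schwarz,
\begin{equation}\label{key}
a_{k+1}^2+\beta_k\big(f(x_{k+1})-f^*\big)
\le d\,a_ka_{k+1}+(1-d)\dotp{x^*}{x^*-x_{k+1}} .
\end{equation}
In particular $a_{k+1}\le da_k+(1-d)\norm{x^*}$, so
$a_k\le\max(a_0,\norm{x^*})$ for all $k$. The right side of \eqref{key} is thus
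bounded, and $f(x_k)\to f^*$. Every weak cluster point of the bounded sequence
$(x_k)$ therefore lies in $S$, and \eqref{proj} gives
$\limsup\dotp{x^*}{x^*-x_k}\le0$. By \eqref{key}, the finite number
$a:=\limsup a_k$ satisfies $a^2\le da^2$. Hence $a=0$. The other two limits
now follow from \eqref{key} and \eqref{z}.
\end{proof}

\begin{lemma}\label{lem2}
For every $k\ge1$,
\[
(1-d)\norm{x_k-y_k}\le\norm{\dot x_k}
\le d\norm{\dot x_{k-1}}+|\dot\beta_{k-1}|\,\norm{z_{k-1}} .
\]
\end{lemma}

\begin{proof}
Let $P:=\prox_{\beta_kf}$. We have $dy_k-y_k\in\beta_k\partial f(y_k)$ by the
optimality of $y_k$, and $z_{k-1}\in\partial f(x_k)$. So \eqref{prox} and
\eqref{z} give
\[
y_k=P(dy_k),\qquad
x_k=P(x_k+\beta_kz_{k-1})=P(dx_{k-1}+\dot\beta_{k-1}z_{k-1}).
\]
Compare each with $x_{k+1}=P(dx_k)$, using that $P$ is nonexpansive. The first
identity gives $\norm{x_k-y_k}\le\norm{\dot x_k}+d\norm{x_k-y_k}$, which is the
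left inequality. The second gives the right inequality.
\end{proof}

We now impose the conditions of \cite[Section 5]{BCR}:
\begin{equation*}\tag{$\mathbf H_{\beta_k}$}
\left\{\begin{array}{ll}
(i)&(\beta_k)\text{ is nondecreasing, }\beta_k\to+\infty,\text{ and }
\dot\beta_k\ne0\text{ for large }k;\\[4pt]
(ii)&\displaystyle\lim_{k\to+\infty}\frac{\dot\beta_{k+1}}{\dot\beta_k}
=\lim_{k\to+\infty}\frac{\beta_{k+1}}{\beta_k}=\ell\in\,]0,+\infty[ .
\end{array}\right.
\end{equation*}
The following statement contains every assertion of \cite[Theorem 5.3]{BCR}.

\begin{theorem}\label{thm:main}
Let $f:\cH\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex,
with $S\ne\emptyset$. Assume $(\mathbf H_{\beta_k})$, and let $(x_k)$ be
generated by \eqref{alg}. Then:
\begin{itemize}
\item[\textbf{i)}] as $k\to+\infty$,
\[
f(x_k)-f^*=o\Big(\frac1{\beta_k}\Big),\quad
\norm{\dot x_k}=\cO\Big(\frac{\dot\beta_k}{\beta_k}\Big),\quad
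\norm{x_k-y_k}=\cO\Big(\frac{\dot\beta_k}{\beta_k}\Big);
\]
in particular, $\norm{\dot x_k}^2$ and $\norm{x_k-y_k}^2$ are
$\cO(\dot\beta_k/\beta_k+e^{-\rho k})$ for every $\rho>0$;
\item[\textbf{ii)}] $(x_k)$ converges strongly to $x^*$, whatever the value of
$\ell$;
\item[\textbf{iii)}] $\dist(0,\partial f(x_{k+1}))=\cO(1/\beta_k)$, and
$\norm{\nabla f(x_k)}=\cO(1/\beta_k)$ if $f$ is differentiable.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\beta_{k+1}/\beta_k$ is bounded, Lemma~\ref{lem1} gives ii), iii) and
the rate of the values. It also shows that $M:=\sup_k\beta_k\norm{z_k}$ is
finite.

Put $\delta_k:=\dot\beta_k/\beta_k$. By $(\mathbf H_{\beta_k})$, we have
$\delta_k>0$ for large $k$, and $\delta_{k-1}/\delta_k\to\ell/\ell=1$. Fix
$\theta\in\,]1,1/d[$. By Lemma~\ref{lem2}, the quotient
$u_k:=\norm{\dot x_k}/\delta_k$ satisfies, for large $k$,
\[
u_k\le\frac{\delta_{k-1}}{\delta_k}\,(d\,u_{k-1}+M)
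\le\theta d\,u_{k-1}+\theta M .
\]
As $\theta d<1$, the sequence $(u_k)$ is bounded. Thus
$(1-d)\norm{x_k-y_k}\le\norm{\dot x_k}=\cO(\delta_k)$. Finally
$\delta_k\to\ell-1$, so $\delta_k^2=\cO(\delta_k)$, which gives the last claim
of i).
\end{proof}

\section{Application to two choices of the parameters}\label{sec:cases}

We take up the two families of \cite[Section 6]{BCR}, starting the iteration at
$k=2$. Since $\beta_{k+1}/\beta_k=1+\delta_k$ and
$\dot\beta_{k+1}/\dot\beta_k=(1+\delta_k)\delta_{k+1}/\delta_k$, a sequence
increasing strictly to $+\infty$ satisfies $(\mathbf H_{\beta_k})$ as soon as
$(\delta_k)$ converges and $\delta_{k+1}/\delta_k\to1$.

\subsection{Case $\beta_k=k^m\ln^qk$}
Let $m,q\ge0$, not both zero. Then
$\ln(1+\delta_k)=\int_k^{k+1}\big(\frac mt+\frac q{t\ln t}\big)\,dt$, so
$\delta_k\sim\frac mk+\frac q{k\ln k}$ and Theorem~\ref{thm:main} applies.

\begin{proposition}
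For this choice, $x_k\to x^*$ strongly, $f(x_k)-f^*=o(k^{-m}\ln^{-q}k)$ and
$\dist(0,\partial f(x_k))=\cO(k^{-m}\ln^{-q}k)$. Both $\norm{\dot x_k}$ and
$\norm{x_k-y_k}$ are $\cO(1/k)$ if $m>0$, and $\cO(1/(k\ln k))$ if $m=0$.
\end{proposition}

\subsection{Case $\beta_k=k^me^{\gamma k^r}$}
Let $m\ge0$, $\gamma>0$ and $0<r\le1$. Then
$\ln(1+\delta_k)=\int_k^{k+1}\big(\frac mt+\gamma rt^{r-1}\big)\,dt$. So
$\delta_k\sim\gamma rk^{r-1}$ if $r<1$, and $\delta_k\to e^\gamma-1$ if $r=1$.
Theorem~\ref{thm:main} applies in both cases.

\begin{proposition}
For this choice, $x_k\to x^*$ strongly, $f(x_k)-f^*=o(k^{-m}e^{-\gamma k^r})$
and $\dist(0,\partial f(x_k))=\cO(k^{-m}e^{-\gamma k^r})$. Both
$\norm{\dot x_k}$ and $\norm{x_k-y_k}$ are $\cO(k^{r-1})$.
\end{proposition}

When $r=1$ we have $\ell=e^\gamma>1$, so strong convergence in this case does
not follow from \cite[Theorem 5.3]{BCR}.

\section{Example on the sharpness of the rates}\label{sec:ex}

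If $f$ is differentiable and $x^*\ne0$, Lemma~\ref{lem1} gives
$\norm{\nabla f(x_{k+1})}\sim(1-d)\norm{x^*}/\beta_k$, so the rate in iii) is
exact. The next example deals with the rates in i).

\begin{example}
Let $\varepsilon>0$ and $p:=1+1/\varepsilon$. Take $\cH=\R$,
$f(x)=|x-1|^p/p$ and $\beta_k=k+1$, so that $x^*=1$ and
$\delta_k=1/\beta_k$. By Lemma~\ref{lem1}, $kf'(x_k)\to-(1-d)$, that is,
\[
1-x_k\sim\Big(\frac{1-d}{k}\Big)^{\varepsilon}.
\]
Hence $f(x_k)$ has exact order $k^{-1-\varepsilon}$. Moreover $|\dot x_k|$ is
not $\cO(k^{-1-2\varepsilon})$, since summation would then give
$1-x_k=\cO(k^{-2\varepsilon})$. Neither is $|x_k-y_k|$, because
$|x_{k+1}-y_k|\le d|x_k-y_k|$ implies $|\dot x_k|\le(1+d)|x_k-y_k|$. As
$\varepsilon$ is arbitrary, none of the three bounds in i) holds in general
with a higher power of $1/\beta_k$ or of $\dot\beta_k/\beta_k$.
\end{example}

\end{document}
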